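\documentclass[11pt,a4paper]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\usepackage[round,authoryear]{natbib}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\PR}{\mathcal P_{\rm R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\setlist[itemize]{label=$\vartriangleright$}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title{Oracle Complexity of Convex Optimization\\ under $(L_0,L_1)$-Smoothness: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rudomanov, Fomin, Gasnikov and Stonyakin proved that minimizing a convex $(L_0,L_1)$-smooth function to accuracy $\varepsilon\le L_0R^2$, starting within distance $R$ of a minimizer, takes $\widetilde\Theta\bigl(\sqrt{L_0R^2/\varepsilon}+L_1R\bigr)$ calls to a first-order oracle. We give short, self-contained proofs of both halves of this theorem. They lose no logarithmic factors and imply the original inequalities with their constants. The upper bound comes from a single loop of a clipped accelerated method, with no line search and no preliminary stage. The lower bound comes from a chain whose conjugate is separable in the moving averages of its coordinates, so that each required property reduces to a one-dimensional inequality.
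\end{abstract}

\section{Introduction}\label{sec:intro}

The subject of this paper is the problem
\[
 f(x)\to\min_{x\in\R^d}
\]
for a convex $(L_0,L_1)$-smooth function $f$ with a minimizer $x^\ast$ within a known distance $R$ of the starting point. For $f\in C^2$ the smoothness condition, introduced by \citet{zhang2020}, reads $\norm{\nabla^2f(x)}\le L_0+L_1\norm{\nabla f(x)}$. Such a function can grow exponentially, and a method has to pay for crossing the region where it is steep. \citet{everest1} found that the price is $L_1R$ oracle calls, up to logarithms. Our aim is a simple proof of their theorem.

\paragraph{Notation.} Norms are Euclidean, $\log$ is the natural logarithm, $e_i$ are the coordinate vectors, and $\mathbf 1$ is the vector of ones. We write $f^\ast=f(x^\ast)$ and call $f(x)-f^\ast$ the optimality gap at $x$. The goal is a point with gap at most $\varepsilon$.

\paragraph{Main result.} Let $N$ be the number of oracle calls that the best deterministic method needs in the worst case, over all dimensions. We prove that
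\begin{align*}
 N&\le5\sqrt{\frac{L_0R^2}\varepsilon}+20(1+L_1R)&&\text{for all }\varepsilon>0,\\
 1+N&\ge\max\Bigl\{\sqrt{\frac{L_0R^2}{8\varepsilon}},\ \frac{L_1R}{48}\Bigr\}&&\text{for }\varepsilon\le L_0R^2
\end{align*}
(Theorems~\ref{thm:upper} and~\ref{thm:lower}). The first bound is achieved with gradients alone, and the second one holds even if function values are supplied. They imply Theorems~3.7 and~4.10 of \citet{everest1}, constants included.

\paragraph{Upper and lower bounds.} Our method is Nesterov's accelerated method with clipped steps and a small floor under its weights. Every iteration either lowers the usual potential by a fixed amount or raises a fixed function of the total weight by one. Our hard function is a conjugate on a weighted simplex, as in \citet{everest1}, but with a new regularizer: a scalar function summed over exponential moving averages of the coordinates.

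\paragraph{Bounded initial optimality gap.} The same lemmas give the complexity when the initial gap is at most a known $\Delta\ge4\varepsilon$. The term $L_1R$ then becomes $\min\{L_1R,(L_1R\log(\Delta/\varepsilon))^{2/3}\}$ (Appendix~\ref{app:gap}). The main text does not depend on this.

\paragraph{Related work.} Earlier accelerated methods for this class are due, among others, to \citet{gorbunov2025}, \citet{vankov2025} and \citet{tyurin2026}. The absence of logarithms in the main result is not new. \citet{lobanov2026} and \citet{everest4} remove the logarithm from the upper bound by running normalized gradient steps before an accelerated method. The latter paper also quotes, from a revision of \citet{everest1}, a lower bound without logarithms that covers randomized methods. We know that revision only from its description there, so our comparison of lower bounds refers to the original version.

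We borrow several devices. Shrinking an accelerated step after the oracle has answered is the momentum damping of \citet{carmon2022}, which was applied to this class by \citet{everest2,everest4}. Weights that grow first geometrically and then quadratically appear in \citet{elkadi2026} and \citet{lobanov2026}. Shifting the minimizer along the current gradient is the idea behind \citet[Lemma~3.2.1]{nesterov2018} and \citet[Lemma~3.2]{everest1}. The description of the class through conjugates is in \citet[Proposition~2.4]{vankov2025}. The weighted simplex and its geometrically decreasing slopes come from \citet{everest1}.

\paragraph{Comparison with known proofs.} The original upper bound rests on an inexact line search, an iteration count by H\"older's inequality, and a second method whose analysis is imported from \citet{tyurin2026}. The simplest later proof that we know is the noiseless case of \citet[Section~3]{everest4}, whose second stage is close to our method. That proof needs a logarithmic inequality at the minimizer, a first stage with its own convergence argument, and a bound on the gap at the switch, from which the second stage is tuned. Here all three are replaced by the floor under the weights, which costs two lines in the proof of Lemma~\ref{lem:step}.

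The original lower bound uses the perspective of a shifted entropy. It requires the Hessian of that function, two-sided estimates in the Karush--Kuhn--Tucker conditions, a separate shift for each link, and a bound on the norm of these shifts. Here smoothness follows from a scalar second derivative, the chain property follows from one exchange between adjacent coordinates, and the minimizer is a multiple of $\mathbf 1$.

\paragraph{Organization.} Section~\ref{sec:setting} fixes the definitions and rescales the problem. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the two bounds and can be read independently. Section~\ref{sec:conclusion} concludes.

\section{Problem setting}\label{sec:setting}

\begin{definition}[Function class]
For $L_0,L_1>0$, the class $\F_{L_0,L_1}^d$ consists of the convex differentiable functions $f:\R^d\to\R$ with
\begin{equation}\label{eq:class}
 \norm{\nabla f(x)-\nabla f(y)}\le\Bigl(L_0+L_1\sup_{u\in[x,y]}\norm{\nabla f(u)}\Bigr)\norm{x-y}\qquad\text{for all }x,y\in\R^d.
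\end{equation}
\end{definition}

We place the starting point at the origin. Let $\PR$ be the set of functions in $\bigcup_d\F_{L_0,L_1}^d$ that have a minimizer of norm at most $R$, and let $\mathcal P_\Delta$ be its subset on which $f(0)-f^\ast\le\Delta$. The \emph{oracle complexity} $\mathcal N(\mathcal P)$ is the least $N$ such that, in each dimension, some deterministic method reaches gap at most $\varepsilon$ on every function of $\mathcal P$ within $N$ oracle calls.

\paragraph{Normalization.} Replacing $f(x)$ by $(L_1^2/L_0)f(x/L_1)$ maps $\F_{L_0,L_1}^d$ bijectively onto $\F_{1,1}^d$. It multiplies $R$ by $L_1$, and $\varepsilon$ and $\Delta$ by $L_1^2/L_0$. The oracle complexity and the quantities $L_1R$, $L_0R^2/\varepsilon$ and $\Delta/\varepsilon$ do not change. Outside the statements of the theorems we therefore take
\[
 L_0=L_1=1\qquad\text{and write}\qquad Q=\frac R{\sqrt\varepsilon}.
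\]

\section{Upper bound}\label{sec:upper}

Fix $f\in\PR$ and a minimizer with $\norm{x^\ast}\le R$, and put $\ell(y)=1+\norm{\nabla f(y)}$. The method never sees function values, so in the analysis we may assume $f^\ast=0$.

\subsection{Descent lemma}

Smoothness enters only through the following known inequality \citep{chen2023}.

\begin{lemma}[Descent lemma]\label{lem:descent}
For all $y,z\in\R^d$,
\[
 f(z)\le f(y)+\ip{\nabla f(y)}{z-y}+\tfrac12\,\ell(y)\,e^{\norm{z-y}}\norm{z-y}^2 .
\]
\end{lemma}

\begin{proof}
Let $t=\norm{z-y}$ and $M=\sup_{[y,z]}\ell$. This is finite, because a differentiable convex function has a continuous gradient \citep[Theorem~25.5]{rockafellar1970}. By~\eqref{eq:class}, the gradient is $M$-Lipschitz on $[y,z]$, so it suffices to show $M\le\ell(y)e^t$. The Lipschitz bound gives $M\le\ell(y)+Mt$, that is, $M\le\ell(y)/(1-t)$ when $t<1$. For general $t$, apply this successively to $m>t$ equal pieces of the segment to get $M\le\ell(y)(1-t/m)^{-m}$, and let $m\to\infty$.
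\end{proof}

\subsection{The method}

With $\theta=1$, an iteration of Algorithm~\ref{alg:main} is an ordinary accelerated step of weight $a$. If this step would move $v$ farther than $r$, only a fraction $\theta$ of it is taken. We call the iteration \emph{full} if $\theta=1$ and \emph{clipped} otherwise.

\begin{algorithm}[ht]
\caption{Clipped accelerated method}\label{alg:main}
\begin{algorithmic}[1]
\State $r=\sqrt{1+R}$, \ $A=0$, \ $x=v=0$
\While{$A<Q^2/2$}
 \State $a=\max\Bigl\{\dfrac{e^{-r}}2,\ \dfrac A{2\sqrt A+4r}\Bigr\}$
 \State $y=\dfrac{Ax+av}{A+a}$, \ $g=\nabla f(y)$, \ $u=y-\dfrac g{2\ell(y)}$ \Comment{one oracle call}
 \State $\theta=\min\Bigl\{1,\dfrac r{a\norm g}\Bigr\}$, \ $b=\theta a$ \Comment{$\theta=1$ if $g=0$}
 \State $A^+=A+b$, \ $v^+=v-bg$, \ $x^+=\dfrac{(1-\theta)Ax+\theta(A+a)u}{A^+}$
 \State $(A,x,v)\gets(A^+,x^+,v^+)$
\EndWhile
\State \Return $x$
\end{algorithmic}
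\end{algorithm}

\subsection{Optimality gap and distance to the minimizer}

Progress is measured by the standard potential and by an increasing concave function of the total weight:
\[
 E=Af(x)+\tfrac12\norm{v-x^\ast}^2\ge0,\qquad P(A)=4\sqrt A+5r\log A .
\]

\begin{lemma}[One iteration]\label{lem:step}
For any $r\ge1$, $A\ge0$ and $x,v\in\R^d$, an iteration of Algorithm~\ref{alg:main} has the following properties.
\begin{enumerate}
\item[(a)] It does not increase $E$. If it is clipped, it decreases $E$ by at least $r^2/4$.
\item[(b)] If it is full and $A>0$, then $P(A^+)\ge P(A)+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
By construction, $b\le a$ and $b\norm g\le r$. Since $\norm{u-y}\le1/2$ and $e^{1/2}<2$, Lemma~\ref{lem:descent} gives $f(u)\le f(y)-\norm g^2/(4\ell(y))$. For an arbitrary point $w$, add the convexity inequalities $f(y)\le f(x)+\ip g{y-x}$ and $f(y)\le f(w)+\ip g{y-w}$ with weights $A$ and $a$. Together these facts yield
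\begin{equation}\label{eq:any-w}
 (A+a)f(u)-Af(x)\le af(w)+a\ip g{v-w}-\frac{(A+a)\norm g^2}{4\ell(y)} .
\end{equation}
By choosing $w$, we show that
\begin{equation}\label{eq:key}
 (A+a)f(u)-Af(x)\le a\ip g{v-x^\ast}-\tfrac34ab\norm g^2 .
\end{equation}
\begin{itemize}
\item \emph{Case $a=e^{-r}/2$.} Take $w=x^\ast+bg$ and drop the last term of~\eqref{eq:any-w}. Lemma~\ref{lem:descent} at the point $x^\ast$ gives $f(w)\le\frac12e^rb^2\norm g^2\le\frac14b\norm g^2$, and~\eqref{eq:key} follows.
\item \emph{Case $a=A/(2\sqrt A+4r)$.} Take $w=x^\ast$. Here $a\le\sqrt A/2$, so $4b\,\ell(y)\le4a+4r\le A/a$. The fraction in~\eqref{eq:any-w} is thus at least $ab\norm g^2$, and~\eqref{eq:key} follows again.
\item \emph{Statement~(a).} The point $x^+$ is a convex combination of $x$ and $u$. Hence
\[
 A^+f(x^+)-Af(x)\le\theta\bigl[(A+a)f(u)-Af(x)\bigr]\le b\ip g{v-x^\ast}-\tfrac34b^2\norm g^2 .
\]
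Also,
\[
 \tfrac12\norm{v^+-x^\ast}^2-\tfrac12\norm{v-x^\ast}^2=-b\ip g{v-x^\ast}+\tfrac12b^2\norm g^2 .
\]
So $E$ decreases by at least $\frac14b^2\norm g^2$, which equals $r^2/4$ at a clipped iteration.
\item \emph{Statement~(b).} Now $A^+=A+a$, and $A^+/a\le2\sqrt A+4r+1\le2\sqrt{A^+}+5r$. By concavity,
\[
 P(A^+)-P(A)\ge aP'(A^+)=\frac a{A^+}\bigl(2\sqrt{A^+}+5r\bigr)\ge1 .\qedhere
\]
\end{itemize}
\end{proof}

\subsection{Final bound}

\begin{theorem}[Upper bound]\label{thm:upper}
For all $L_0,L_1,R,\varepsilon>0$,
\[
 \mathcal N(\PR)\le5\sqrt{\frac{L_0R^2}\varepsilon}+20(1+L_1R).
\]
Apart from these four numbers, the method is given nothing but gradients.
\end{theorem}

\begin{proof}
\leavevmode
\begin{itemize}
\item \emph{Accuracy.} Initially $E\le R^2/2$. By Lemma~\ref{lem:step}(a), when the loop ends we have $f(x)\le R^2/(2A)\le\varepsilon$.
\item \emph{Clipped iterations.} By Lemma~\ref{lem:step}(a), there are at most $2R^2/r^2\le2R$ of them.
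\item \emph{Full iterations.} Suppose that $k\ge2$ of them have been made. The first ended with $A\ge e^{-r}/2$, the last began with $A<Q^2/2$, and $A$ never decreases. By Lemma~\ref{lem:step}(b),
\[
 k-2\le P(Q^2/2)-P(e^{-r}/2)\le2\sqrt2\,Q+10r\log Q+5r^2\le5Q+18r^2,
\]
where we used $10r\log Q\le10r\sqrt Q\le2Q+\frac{25}2r^2$.
\end{itemize}
The loop therefore ends after at most $2R+2+5Q+18(1+R)=5Q+20(1+R)$ iterations.
\end{proof}

\section{Lower bound}\label{sec:lower}

\paragraph{Oracle model.} A call at $x$ reveals $f(x)$ and $\nabla f(x)$. A deterministic method knows the parameters of the problem and may compute each query, as well as its output, from the earlier answers in any way.

\subsection{Chains and the orthogonal invariance principle}

\begin{definition}[Chain]
Let $\mathcal K_j$ be the span of $e_1,\dots,e_j$, with $\mathcal K_0=\{0\}$. A differentiable function $\varphi$ on $\R^n$ is a \emph{chain} if $\nabla\varphi(\mathcal K_{j-1})\subset\mathcal K_j$ for $j=1,\dots,n$. A chain that attains its minimum is \emph{hard} if its optimality gap exceeds $\varepsilon$ at every point $y$ with $y_n=0$.
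\end{definition}

The next reduction is classical \citep{nemirovski1983,carmon2020}. We include its proof for completeness.

\begin{proposition}[Orthogonal invariance principle]\label{prop:rotation}
Let $\mathcal P$ be $\PR$ or $\mathcal P_\Delta$. If $\mathcal P$ contains a hard chain $\varphi$ on $\R^n$, then $\mathcal N(\mathcal P)\ge n$.
\end{proposition}

\begin{proof}
Consider a method in $\R^{2n}$ with queries $x^1,\dots,x^{n-1}$ and output $x^n$. When $x^k$ is produced, pick a unit vector $v_k$ orthogonal to $x^1,\dots,x^k$ and $v_1,\dots,v_{k-1}$, and put $y^k=\sum_{i<k}\ip{v_i}{x^k}e_i\in\mathcal K_{k-1}$. If $k<n$, answer with the value $\varphi(y^k)$ and the vector $\sum_{i\le k}\partial_i\varphi(y^k)v_i$.

Let $V$ have columns $v_1,\dots,v_n$, and set $f(x)=\varphi(V^\top x)$. Then $f\in\mathcal P$, because $\nabla f(x)=V\nabla\varphi(V^\top x)$ and $V$ is an isometric embedding. Since $V^\top x^k=y^k$ and $\varphi$ is a chain, all our answers were the true values and gradients of $f$. The last coordinate of $y^n$ is zero, so the gap of $f$ at the output exceeds $\varepsilon$.
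\end{proof}

\subsection{Chain with averaged coordinates}\label{sec:chain}

In this subsection $\varepsilon\le R^2$, and $n$ is an integer with $1\le n\le R/48$.

\paragraph{Slopes.} Define
\[
 \sigma=\frac R{\sqrt n},\qquad q=e^{9/\sigma},\qquad G_i=\frac{4\varepsilon}\sigma\,q^{\,n-i},\qquad
 \psi(t)=\int_0^t\bigl(\sigma-4\log(1+\tau)\bigr)\,d\tau ,
\]
where $i=1,\dots,n$ and $t>-1$. The assumptions on $\varepsilon$ and $n$ serve only to ensure that
\begin{equation}\label{eq:psi}
 \sigma/2\le\psi'(t)\le\sigma\qquad\text{for }0\le t\le G_1 .
\end{equation}
Indeed, $\lambda=\sigma/48$ satisfies $\lambda\ge\sqrt n\ge1$. Using $\varepsilon\le n\sigma^2$ and $\lambda\le e^{\lambda-1}$, we get
\[
 G_1\le4n\sigma e^{9n/\sigma}\le192\lambda^3e^{\lambda/5}\le10\,e^{16\lambda/5}.
\]
Hence $\log(1+G_1)\le\log11+16\lambda/5<6\lambda=\sigma/8$, which proves~\eqref{eq:psi}.

\paragraph{Function on a polytope.} Let $K=\{z\in\R^n:\ z\ge0,\ \sum_iz_i/G_i\le1\}$. With a vector $z$ we associate the vector $s=(s_1,\dots,s_n)$ of its moving averages,
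\[
 s_0=0,\qquad s_i=\tfrac13s_{i-1}+\tfrac23z_i .
\]
For $z\in K$ the recurrence gives
\begin{equation}\label{eq:s}
 0\le s_i\le\max_kz_k\le G_1,\qquad s_{i-1}\le3s_i,\qquad\sum_is_i\le\sum_iz_i .
\end{equation}
Since $z_i=(3s_i-s_{i-1})/2$, any two vectors $z,z'$ and their averages $s,s'$ satisfy
\begin{equation}\label{eq:inverse}
 \norm{z-z'}\le2\norm{s-s'} .
\end{equation}
The hard function is
\[
 \varphi(y)=\max_{z\in K}\bigl\{\ip yz+W(z)\bigr\},\qquad W(z)=\sum_{i=1}^n\psi(s_i).
\]
The function $W$ is strictly concave, so the maximizer is unique. Consequently $\varphi$ is convex and differentiable, and $\nabla\varphi(y)$ is this maximizer \citep[Theorems~23.5 and~25.1]{rockafellar1970}.

The averages are there to control $\psi'$. Without them, it could jump by a quantity of order $\sigma$ from one coordinate to the next. With them it rises by at most $4\log3$, and the ratio $q$ between adjacent slopes outweighs this.

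\begin{lemma}[Properties of the chain]\label{lem:chain}
\leavevmode
\begin{enumerate}
\item[(a)] $\varphi\in\F_{1,1}^n$.
\item[(b)] $\varphi$ is a chain.
\item[(c)] $\min\varphi=0$ is attained at the point $-\sigma\mathbf 1$ of norm $R$, and $\varphi(y)\ge4\varepsilon/3$ whenever $y_n=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
\leavevmode
\begin{itemize}
\item \emph{Membership in the class.} Let $z=\nabla\varphi(y)$ and $z'=\nabla\varphi(y')$, and put $M=\max\{\norm z,\norm{z'}\}$. By~\eqref{eq:s}, all $s_i$ and $s_i'$ lie in $[0,M]$, where $\psi''\le-4/(1+M)$. Add the optimality conditions $\ip{y+\nabla W(z)}{z-z'}\ge0$ and $\ip{y'+\nabla W(z')}{z'-z}\ge0$, and use~\eqref{eq:inverse}:
\[
 \ip{y-y'}{z-z'}\ge\sum_i\bigl(\psi'(s_i')-\psi'(s_i)\bigr)(s_i-s_i')\ge\frac{4\norm{s-s'}^2}{1+M}\ge\frac{\norm{z-z'}^2}{1+M}.
\]
Thus $\norm{z-z'}\le(1+M)\norm{y-y'}$, which implies~\eqref{eq:class}.
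\item \emph{Chain property.} For $z\in K$, relations~\eqref{eq:s} and~\eqref{eq:psi} and the inequality $4\log3<9/2$ give
\[
 \psi'(s_k)\le\psi'(s_{k-1})+4\log3\le(1+9/\sigma)\,\psi'(s_{k-1})\le q\,\psi'(s_{k-1}).
\]
Hence, for $2\le l\le n$,
\[
 \partial_lW(z)=\frac23\sum_{k=l}^n3^{l-k}\psi'(s_k)\le\frac{2q}3\sum_{k=l}^n3^{l-k}\psi'(s_{k-1})<q\,\partial_{l-1}W(z),
\]
because the sum for $\partial_{l-1}W$ has one more positive term. In other words, $W$ has a positive derivative in the direction $G_{l-1}e_{l-1}-G_le_l$.

Now let $y\in\mathcal K_{j-1}$, $z=\nabla\varphi(y)$ and $l>j$, so that $y_{l-1}=y_l=0$. If $z_l$ were positive, a small step in this direction would stay in $K$, preserve $\ip yz$ and increase $W$. This contradicts the optimality of $z$. So $z\in\mathcal K_j$.
\item \emph{Minimum and gap.} Taking $z=0$ shows that $\varphi\ge0$. By~\eqref{eq:psi} and~\eqref{eq:s}, $W(z)\le\sigma\sum_iz_i$ on $K$, so $\varphi(-\sigma\mathbf 1)=0$. If $y_n=0$, taking $z=G_ne_n$ gives
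\[
 \varphi(y)\ge\psi(2G_n/3)\ge\sigma G_n/3=4\varepsilon/3 .\qedhere
\]
\end{itemize}
\end{proof}

\subsection{Main lower bound}

\begin{theorem}[Lower bound]\label{thm:lower}
For $\varepsilon\le L_0R^2$,
\[
 1+\mathcal N(\PR)\ge\max\Bigl\{\sqrt{\frac{L_0R^2}{8\varepsilon}},\ \frac{L_1R}{48}\Bigr\}.
\]
In particular,
\[
 1+\mathcal N(\PR)\ge\frac1{29}\Bigl[1+\sqrt{\frac{L_0R^2}\varepsilon}+\frac{L_1R}{\sqrt{\log(2+L_1R)}}\Bigr].
\]
\end{theorem}

\begin{proof}
Let $n=1+\mathcal N(\PR)$. By Proposition~\ref{prop:rotation}, the class $\PR$ contains no hard chain on $\R^n$.
\begin{itemize}
\item \emph{The term with $L_1$.} If $n\le R/48$, Lemma~\ref{lem:chain} would provide such a chain. So $R<48n$.
\item \emph{The term with $L_0$.} With the constant $y_0=R/\sqrt n$, consider the classical quadratic chain
\begin{equation}\label{eq:quadratic}
 \frac18\sum_{i=1}^n(y_i-y_{i-1})^2 .
\end{equation}
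It is convex, has a $1$-Lipschitz gradient, and vanishes at the point $y_0\mathbf 1$ of norm $R$. If $y_n=0$, its value is at least $y_0^2/(8n)=R^2/(8n^2)$ by the Cauchy--Schwarz inequality. As the chain is not hard, $Q\le\sqrt8\,n$.
\item \emph{The second inequality.} The function $t/\sqrt{\log(2+t)}$ is increasing, so
\[
 1+Q+\frac R{\sqrt{\log(2+R)}}\le n+\sqrt8\,n+\frac{48n}{\sqrt{\log50}}\le(1+3+25)\,n .\qedhere
\]
\end{itemize}
\end{proof}

\section{Conclusion and open questions}\label{sec:conclusion}

For $\varepsilon\le L_0R^2$, Theorems~\ref{thm:upper} and~\ref{thm:lower} give
\[
 1+\mathcal N(\PR)=\Theta\Bigl(\sqrt{\frac{L_0R^2}\varepsilon}+L_1R\Bigr).
\]
In normalized units, both proofs turn on the length $\sqrt R$. The method pays about $R^2/r^2$ clipped iterations and about $r^2$ extra full ones, and these balance at $r\approx\sqrt R$. The chain has room for about $\sigma^2$ links, while its length is $R^2/\sigma^2$, and these agree at $\sigma\approx\sqrt R$. Two questions are not addressed here.
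\begin{itemize}
\item \emph{Constants.} What is the sharp coefficient of $L_1R$? We have not tried to optimize $1/48$ or $20$.
\item \emph{Unknown parameters.} Algorithm~\ref{alg:main} is tuned with $L_0$, $L_1$ and $R$. Is there an equally short analysis of an optimal method that does not know them?
\end{itemize}

\appendix
\section{Class with bounded initial optimality gap}\label{app:gap}

For $\Delta=4\varepsilon$, the next theorem was proved up to logarithms by \citet{everest1}, who asked about larger $\Delta$. The upper bound in this form is known \citep{lobanov2026,everest4}.

\begin{theorem}[Bounded initial optimality gap]
For $\varepsilon\le L_0R^2$ and $\Delta\ge4\varepsilon$,
\[
 1+\mathcal N(\mathcal P_\Delta)=\Theta\Bigl(\sqrt{\frac{L_0R^2}\varepsilon}+\min\Bigl\{L_1R,\ \Bigl(L_1R\log\frac\Delta\varepsilon\Bigr)^{2/3}\Bigr\}\Bigr).
\]
\end{theorem}

\begin{proof}
Put $D=\log(\Delta/\varepsilon)\ge\log4$, and note that $Q\ge1$.
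\begin{itemize}
\item \emph{Upper bound.} If $R\le(RD)^{2/3}$, apply Theorem~\ref{thm:upper}. Otherwise $R>D^2$, and $r=(R^2/D)^{1/3}\ge1$. Run Algorithm~\ref{alg:main} with this $r$, starting from $A=R^2/(2\Delta)$ and stopping once $A\ge Q^2$. Initially $E\le R^2$, so the output has gap at most $\varepsilon$. By Lemma~\ref{lem:step}, the number of iterations is at most
\[
 \frac{4R^2}{r^2}+1+4Q+5r\log\frac{2\Delta}\varepsilon\le1+4Q+12(RD)^{2/3}.
\]
\item \emph{Lower bound, the term with $L_1$.} For a positive integer $n\le\min\{R/48,(RD)^{2/3}/16\}$, build the chain of Subsection~\ref{sec:chain} with $4\varepsilon/5$ in place of $\varepsilon$. Its gap at $y_n=0$ is at least $16\varepsilon/15$, so it is hard. It lies in $\mathcal P_\Delta$, because $W(z)\le\sigma\sum_iz_i\le\sigma G_1$ on $K$ and $4^{55/64}>16/5$, whence
\[
 \varphi(0)\le\sigma G_1\le\tfrac{16}5\,\varepsilon\,e^{9n^{3/2}/R}\le\tfrac{16}5\,\varepsilon\,e^{9D/64}\le\varepsilon e^D=\Delta .
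\]
\item \emph{Lower bound, the term with $L_0$.} For a positive integer $n\le Q/4$, put $\beta=4\sqrt{\varepsilon/n}$ and $y_0=n\beta$. In~\eqref{eq:quadratic}, replace each square by the Huber function, equal to $t^2$ for $|t|\le\beta$ and to $2\beta|t|-\beta^2$ otherwise. The result is a nonnegative convex chain with a $1$-Lipschitz gradient. It vanishes at $y_0\mathbf 1$, which has norm $4n\sqrt\varepsilon\le R$. At the origin it is at most $n\beta^2/4=4\varepsilon$, and for $y_n=0$ it is at least $n\beta^2/8=2\varepsilon$ by Jensen's inequality.
\end{itemize}
Proposition~\ref{prop:rotation} now shows that $1+\mathcal N(\mathcal P_\Delta)$ exceeds both $\min\{R/48,(RD)^{2/3}/16\}$ and $Q/4$.
\end{proof}

\end{document}
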